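# THE UNION-INTERSECTION TEST FOR A ONE-SIDED NORMAL MEAN IS ADMISSIBLE ONLY IN DIMENSION ONE

Claude

*Autonomous unpublished manuscript*

> The main result of Tsai (2017a) asserts that the union-intersection test of a zero normal mean, with unknown covariance matrix, is $d$-admissible against a halfspace and against the positive orthant. No proof of this assertion, simpler or otherwise, can be given, because it is false in every dimension $p\ge2$. For both cones, at every level and every sample size $n>p$, some test has the same rejection probability at each null point and strictly greater power at each alternative. Except for the orthant in the plane, the better test is explicit and is verified by Jensen's inequality. The assertion holds for $p=1$.

*AMS subject classification:* 62C15, 62H15.

**1. Introduction and preliminary notions.** Suppose that $X_1,\dots,X_n$, $n>p$, is a sample from a $p$-variate normal law with unknown positive definite covariance matrix $\Sigma$. Put
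$$x=\sqrt n\,\bar X,\qquad S=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)',\qquad \theta=Ex .$$
The problem is to test
$$H_0:\theta=0\quad\text{against}\quad H_1:\theta\in\mathcal C\setminus\{0\},\tag{1.1}$$
where $\mathcal C$ is the orthant $\mathcal O_p^+=\{\theta\ge0\}$ or the halfspace $\mathcal H_p^*=\{\theta_p\ge0\}$.

The union-intersection test (UIT; Sen and Tsai, 1999) uses the squared length of the projection of $x$ onto $\mathcal C$, in the inner product given by $S^{-1}$. Call this statistic $U$ for the orthant and $U^*$ for the halfspace. The UIT, denoted by $\varphi_0$, rejects when its statistic exceeds a constant $c>0$. We treat all $c>0$, so dividing $S$ by $n-1$ makes no difference. For $p\ge2$ this covers every level $0<\alpha<1$.

As in Lehmann (1986), a test $\varphi_0$ is *$d$-admissible* if no test $\varphi$ satisfies $E\varphi\le E\varphi_0$ on $H_0$ and $E\varphi\ge E\varphi_0$ on $H_1$, with strict inequality somewhere. A level-$\alpha$ test is *$\alpha$-admissible* if no level-$\alpha$ test has at least its power on all of $H_1$ and more power somewhere.

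Theorems 4.3 and 4.4 of Tsai (2017a) state that the UIT is $d$-admissible for both cones and $\alpha$-admissible for the halfspace. These claims are repeated in Tsai (2024). The orthant UIT was already known to be less powerful than the halfspace UIT (Tsai, 2017a; see Tang, 1994, for likelihood ratio tests). That comparison increases the null rejection probabilities, so it does not decide $d$-admissibility.

The closest earlier work is Marden and Perlman (1980), on testing a mean when some of its coordinates are known to vanish. They showed that Rao's $U$-test is inadmissible in that problem, a conclusion disputed by Tsai (2017b). With one such coordinate, Rao's statistic agrees with $U^*$ on $\{x_p\le0\}$. Their result does not settle (1.1), where power must also be preserved when $\theta_p>0$.

Section 2 gives a conditional form of the invariance reduction used by Marden and Perlman. In Section 3 we improve the UIT by changing it on four small balls. This handles the halfspace for $p\ge2$ and the orthant for $p\ge3$, and already refutes both theorems. Moving rejection probability while preserving its mean is the idea behind the convexity results of Birnbaum (1955) and Matthes and Truax (1967). Section 4 treats the remaining cases. Its passage to limits of Bayes statistics follows the method of Marden (1982) and Brown and Marden (1989), although none of their theorems is used. Section 5 locates the error in the original argument.

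**2. A formula for the change in power.** Assume $p\ge2$. From now on, subscript 1 on a partitioned vector or matrix refers to the first $p-1$ coordinates, and subscript 2 to the last. Put $V=S+xx'$ and
$$v=V_{22}^{1/2},\quad g=V_{12}/v,\quad Q=V_{11}-gg',\quad t=x_2/v,\quad y=Q^{-1/2}(x_1-tg).\tag{2.1}$$
The point $z=(y,t)$ satisfies $|z|^2=x'V^{-1}x<1$. Substituting $S=V-xx'$ gives
$$x'S^{-1}x=\frac{|z|^2}{1-|z|^2},\qquad \frac{x_2^2}{S_{22}}=\frac{t^2}{1-t^2},\qquad x_1-\frac{S_{12}}{S_{22}}x_2=\frac{Q^{1/2}y}{1-t^2}.$$
Each UIT statistic equals $x'S^{-1}x$ minus the squared distance from $x$ to the cone. For $t\le0$, the projection onto the halfspace is $(x_1-S_{12}x_2/S_{22},\,0)$, at squared distance $x_2^2/S_{22}$. Consequently
$$U^*=\frac1{1-|z|^2}-\frac1{1-\min(t,0)^2},\tag{2.2}$$
$$U\le U^*,\quad\text{with equality if } t\le0\text{ and }Q^{1/2}y\ge0.\tag{2.3}$$

Let $\chi$ have the chi distribution with $k=(n-1)(p-1)\ge2$ degrees of freedom. Define
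$$m=E\chi,\qquad h(s)=Ee^{s\chi},\qquad H(s)=e^{-s^2/2}h(s)=\text{const}\int_0^\infty w^{k-1}e^{-(w-s)^2/2}\,dw.\tag{2.4}$$
A marginal of a log-concave function is log-concave (Prékopa, 1973), so $\log H$ is concave. Since $H(0)=1$ and $H'(0)=m$, we get $H(s)\le e^{ms}$. Together with Jensen's inequality this gives
$$e^{ms}\le h(s)\le e^{ms+s^2/2},\qquad s\in\mathbb R.\tag{2.5}$$
Finally, let $f$ be the probability density on the open unit ball proportional to $(1-|z|^2)^{(n-p-2)/2}$.

**Proposition 2.1.** *Let $\psi$ be a bounded Borel function on the unit ball, and let $\mathcal E$ be a Borel set of positive definite matrices closed under multiplication by positive scalars. For every $(\theta,\Sigma)$,*
$$E_{\theta,\Sigma}[1_{\mathcal E}(Q)\psi(z)]=e^{-\theta'\Sigma^{-1}\theta/2}\,E_{0,\Sigma}\Big[1_{\mathcal E}(Q)\int\psi Rf\,dz\Big],\tag{2.6}$$
*where*
$$R(y,t)=h(\mu'y)\exp(\Delta t^2/2+\nu t).\tag{2.7}$$
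*Here $\Delta$ is a constant and $\mu,\nu$ are functions of $(Q,v)$, with these properties:*

1. *$|\mu|^2\le\Delta$, with equality when $p=2$;*
2. *$\nu$ has the sign of $\theta_2$;*
3. *$(\Delta,\nu)=(0,0)$ if and only if $\theta=0$.*

**Proof.** Put $\beta=\Sigma_{12}/\Sigma_{22}$, $\Omega=\Sigma_{11}-\Sigma_{22}\beta\beta'$ and $\gamma=\theta_1-\beta\theta_2$. Under $H_0$ the density of $(x,V)$ is proportional to
$$\det(V-xx')^{(n-p-2)/2}\exp(-\operatorname{tr}\Sigma^{-1}V/2).$$
Since $\det(V-xx')=(1-|z|^2)\det V$, the vector $z$ has density $f$ and is independent of $V\sim W_p(n,\Sigma)$.

By the standard decomposition of a Wishart matrix (Muirhead, 1982, Theorem 3.2.10), the variables $v$, $g-\beta v\sim N(0,\Omega)$ and $Q\sim W_{p-1}(n-1,\Omega)$ are independent. Represent $Q$ as $\Omega^{1/2}MM'\Omega^{1/2}$, where $M$ has $k$ independent standard normal entries. The length and direction of $M$ are independent. Hence $\chi=(\operatorname{tr}\Omega^{-1}Q)^{1/2}$ has the chi distribution above and is independent of $Q_0=Q/\chi^2$.

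Set
$$\Delta=\gamma'\Omega^{-1}\gamma,\qquad\mu=Q_0^{1/2}\Omega^{-1}\gamma,\qquad\nu=\theta_2v/\Sigma_{22}.$$
Property 1 holds because $\Omega^{-1/2}Q_0\Omega^{-1/2}$ is positive definite with trace one. Properties 2 and 3 are immediate.

The likelihood ratio of $(\theta,\Sigma)$ to $(0,\Sigma)$ is $\exp(\theta'\Sigma^{-1}x-\theta'\Sigma^{-1}\theta/2)$, and
$$\theta'\Sigma^{-1}x=\gamma'\Omega^{-1}(x_1-\beta x_2)+\frac{\theta_2x_2}{\Sigma_{22}}=\chi\,\mu'y+t\,\gamma'\Omega^{-1}(g-\beta v)+\nu t.$$
As $1_{\mathcal E}(Q)=1_{\mathcal E}(Q_0)$, integrating out $\chi$ and $g-\beta v$ yields (2.6). Q.E.D.

**3. An explicit improvement.** The factor $\exp(\Delta t^2/2)$ in (2.7) rewards spreading rejection probability in the $t$ direction. By (2.2), the acceptance region reaches all the way to $t=-1$. This permits a spread that gains order $\varepsilon$ in the exponent at a cost of order $\varepsilon^2$.

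**Theorem 3.1.** *Let $\mathcal C=\mathcal H_p^*$ with $p\ge2$, or $\mathcal C=\mathcal O_p^+$ with $p\ge3$. For every $n>p$ and $c>0$ there is a test $\varphi$ such that, for all $\Sigma$,*
$$E_{0,\Sigma}\varphi=E_{0,\Sigma}\varphi_0,\qquad E_{\theta,\Sigma}\varphi>E_{\theta,\Sigma}\varphi_0\quad\text{for every }\theta\in\mathbb R^p\setminus\{0\}.$$

**Proof.** (I) *The construction.* Choose orthogonal vectors $q,r\in\mathbb R^{p-1}$ with
$$|q|^2<c/(1+c),\qquad |r|^2>16c.$$
For the halfspace take $q=0$. For the orthant take $q$ with all coordinates positive; then $r$ exists because $p-1\ge2$. Put $K=k|r|^2+(|r|+2)^2$, and fix $0<\varepsilon<1$ with
$$K\varepsilon<(1-\varepsilon)^3.\tag{3.1}$$
The four points
$$z_1=(q,0),\qquad z_2=(0,-(1-\varepsilon)),\qquad z_3,z_4=\big(\varepsilon(q\pm r),\,-(1-\varepsilon)^2\big)$$
satisfy
$$\varepsilon z_1+(1-\varepsilon)z_2=\tfrac12(z_3+z_4)=:\bar z.\tag{3.2}$$
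By (2.2), $U^*<c$ at $z_1$ and $z_2$. At $z_3$ and $z_4$ we have $|y|^2<K\varepsilon^2<\varepsilon\le1-t^2\le4\varepsilon$. These two points therefore lie in the open unit ball, and there
$$U^*=\frac{|y|^2}{(1-t^2)(1-t^2-|y|^2)}\ge\frac{|r|^2}{16}>c.$$
Take disjoint closed balls $D_i$ inside the open unit ball, centred at $z_i$ and of a common radius $\rho\le\varepsilon$, such that $U^*<c$ on $D_1\cup D_2$ and $U^*>c$ on $D_3\cup D_4$.

For the halfspace, let $\mathcal E$ consist of all positive definite matrices. For the orthant, let
$$\mathcal E=\{Q:\ Q^{1/2}y>0\text{ for all }(y,t)\in D_3\cup D_4\}.$$
This set is open and closed under positive scaling. For small $\delta>0$, both vectors $(qq'+\delta I)(q\pm r)=|q|^2q+\delta(q\pm r)$ are positive. So, after decreasing $\rho$, the set $\mathcal E$ contains $(qq'+\delta I)^2$. In both cases $P_{0,\Sigma}\{Q\in\mathcal E\}>0$ for every $\Sigma$.

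Let $\kappa>0$ be the minimum of $f$ over the four balls, and define
$$\psi=\frac\kappa f\Big(\varepsilon1_{D_1}+(1-\varepsilon)1_{D_2}-\tfrac121_{D_3}-\tfrac121_{D_4}\Big),\qquad\varphi=\varphi_0+1_{\mathcal E}(Q)\psi(z).\tag{3.3}$$
When $Q\in\mathcal E$, (2.3) shows that $\varphi_0=0$ on $D_1\cup D_2$ and $\varphi_0=1$ on $D_3\cup D_4$. Thus $0\le\varphi\le1$. Since $\int\psi f\,dz=0$, (2.6) shows that the null rejection probabilities are unchanged.

(II) *The power.* Let $\theta\ne0$. By (2.6), it suffices to prove that for $|\zeta|\le\rho$,
$$\varepsilon R(z_1+\zeta)+(1-\varepsilon)R(z_2+\zeta)>\tfrac12R(z_3+\zeta)+\tfrac12R(z_4+\zeta),\tag{3.4}$$
because integration over $\zeta$ then gives $\int\psi Rf\,dz>0$.

If $\Delta=0$, then $R=e^{\nu t}$ with $\nu\ne0$, and (3.4) follows from strict convexity. Suppose $\Delta>0$, and put $L(y,t)=m\mu'y+\Delta t^2/2+\nu t$. By (2.5),
$$e^{L}\le R\le e^{L+\Delta|y|^2/2}.$$
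Under the weights $\varepsilon,1-\varepsilon$, the $t$-coordinates of $z_1,z_2$ have variance $\varepsilon(1-\varepsilon)^3$. By (3.2) and Jensen's inequality, the left side of (3.4) is therefore at least
$$\exp\{L(\bar z+\zeta)+\Delta\varepsilon(1-\varepsilon)^3/2\}.$$
At $z_3+\zeta$ and $z_4+\zeta$ we have $|y|\le\varepsilon(|r|+2)$. Since $\cosh s\le e^{s^2/2}$ and $m^2\le k$, the right side is at most
$$e^{L(\bar z+\zeta)}\cosh(m\varepsilon\mu'r)\,e^{\Delta\varepsilon^2(|r|+2)^2/2}\le\exp\{L(\bar z+\zeta)+\Delta K\varepsilon^2/2\}.$$
Now (3.1) gives (3.4). Q.E.D.

**4. The remaining cases and $d$-admissibility.** For the orthant with $p=2$, the vector $y$ is a scalar, and there is no room for both $q$ and $r$. We obtain an improvement by separation instead.

Here $\Delta=\mu^2$. Write $R_{\mu,\nu}$ for (2.7), with $(\mu,\nu)\in\Pi=\mathbb R\times[0,\infty)$. By (2.3), the UIT accepts on the first and rejects on the second of the following open subsets of the unit disc:
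$$A=\{U^*<c\},\qquad D=\{U^*>c,\ y>0,\ t<0\}.$$
Their common boundary contains the arc
$$\Gamma:\quad y=\frac{\sqrt c\,(1-t^2)}{\sqrt{1+c(1-t^2)}},\qquad-1<t\le0.\tag{4.1}$$
The arc ends at $(y_0,0)$, where $y_0=\sqrt{c/(1+c)}$. Solving (4.1) for $t^2$ shows that on $\Gamma$,
$$y^2+t^2=u(y):=1+y^2/2-y\sqrt{y^2/4+1/c}.$$

Decompose $R_{\mu,\nu}=1+m\mu y+\mu^2G_\mu+\nu J_{\mu,\nu}$, where
$$G_\mu=\frac{h(\mu y)e^{\mu^2t^2/2}-1-m\mu y}{\mu^2},\qquad J_{\mu,\nu}=h(\mu y)e^{\mu^2t^2/2}\,\frac{e^{\nu t}-1}{\nu}.\tag{4.2}$$
Both extend to entire functions of $(\mu,\nu,y,t)$. On $\Gamma$, the function $G_\mu$ equals
$$F_\mu(y)=\frac{H(\mu y)e^{\mu^2u(y)/2}-1-m\mu y}{\mu^2}.$$
The formulas for $u$ and $F_\mu$ make sense for all $y>0$, beyond the end of the arc.

**Proposition 4.1.** *The function $u$ is decreasing, and there is $y_*>y_0$ such that $F_\mu''(y_*)>0$ for every real $\mu$.*

**Proof.** With $w=\sqrt{y^2/4+1/c}$,
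$$u'(y)=-\frac{(w-y/2)^2}{w}=-\frac1{c^2w(w+y/2)^2}.$$
Thus $y^2u'(y)$ is negative and tends to zero as $y\to\infty$. Its derivative must be positive at some $y_*>y_0$, and there $u''/2+u'/y>0$.

Put $j=k-1\ge1$ and $\lambda=H'/H$. By (2.4), $H(s)$ is proportional to $E(s+Z)_+^j$ with $Z$ standard normal. Minkowski's inequality shows that $H^{1/j}$ is convex, that is,
$$H''/H\ge(1-1/j)\lambda^2.$$
Integration by parts gives $h''=sh'+kh$, or equivalently $H''+sH'=jH$. Since $H''\ge0$, it follows that $s\lambda(s)\le j$.

Apply these two inequalities at $s=\mu y$, and recall that $u'<0$:
$$\begin{aligned}\frac{F_\mu''(y)}{H(\mu y)e^{\mu^2u/2}}&=\frac{H''}H+\mu u'\lambda+\frac{\mu^2u'^2}4+\frac{u''}2\\&\ge\Big(1-\frac1j\Big)\Big(\lambda+\frac{\mu u'}2\Big)^2+\frac{u'}y\cdot\frac{s\lambda}j+\frac{u''}2\ \ge\ \frac{u'}y+\frac{u''}2.\end{aligned}$$
This holds at $\mu=0$ by continuity. The last expression is positive at $y_*$. Q.E.D.

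On $L^1(f\,dz)$ define the continuous sublinear functional
$$\ell(B)=\int_A\max(B,0)f\,dz+\int_D\max(-B,0)f\,dz.$$
Let $\mathcal K$ be the convex set of functions $a+\int R_{\mu,\nu}\,d\pi$, where $a$ is real and $\pi$ is a finitely supported positive measure on $\Pi$ with $\int(\mu^2+\nu)\,d\pi=1$.

**Proposition 4.2.** *The number $\eta=\inf_{B\in\mathcal K}\ell(B)$ is positive.*

**Proof.** Suppose $\eta=0$. Expand a minimizing sequence by (4.2), and divide each member by a suitable number that is at least one. This gives functions
$$B_i=a_i+b_iy+\int G_\mu\,d\sigma_i+\int J_{\mu,\nu}\,d\tau_i,\qquad d\sigma_i=\mu^2d\pi_i,\quad d\tau_i=\nu\,d\pi_i,$$
such that $\ell(B_i)\to0$ and
$$|a_i|+|b_i|+\sigma_i(\Pi)+\tau_i(\Pi)=1.\tag{4.3}$$

(I) *A moment bound.* Each $R_{\mu,\nu}$ is log-convex in $z$, so $B_i$ is convex. For $-1<t<y_0$ the point $(0,t)$ lies in $A$. The value $B_i(0,t)$ is at most the average of $B_i$ over a small closed disc in $A$ centred there, and so is bounded above in $i$. Also
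$$B_i(0,t)=a_i+\int(e^{\mu^2t^2/2+\nu t}-1)\,d\pi_i.$$
The integrand is at least $-\nu$, and $\pi_i\{\mu^2+\nu\ge1\}\le1$. Using (4.3), we obtain
$$\sup_i\int_{\mu^2+\nu\ge1}e^{\mu^2t^2/2+\nu t}\,d\pi_i<\infty,\qquad-1<t<y_0.\tag{4.4}$$

Since $y_0<1$, we can choose $0<t_1<1$ and $0<t_2<y_0$ with $t_1t_2>y_0^2$. Averaging the exponents in (4.4) at $-t_1$ and $t_2$, with weights proportional to $t_2$ and $t_1$, gives $t_1t_2\mu^2/2$. Put slightly more weight on the exponent at $t_2$ and apply Hölder's inequality. This yields $u_1\in(y_0^2,1)$ and $\delta>0$ such that
$$\sup_i\int e^{u_1\mu^2/2+\delta\nu}\,d(\sigma_i+\tau_i)<\infty.\tag{4.5}$$
Here the factor $\mu^2+\nu$ has been absorbed by slightly decreasing $u_1$ and $\delta$, and the set $\{\mu^2+\nu<1\}$ is controlled by (4.3).

(II) *The limit.* By (4.5) the measures are tight. Along a subsequence, $a_i\to a$ and $b_i\to b$, while $\sigma_i\to\sigma$ and $\tau_i\to\tau$ weakly. The limits satisfy (4.3) and (4.5).

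For complex $y,t$, (2.5) gives
$$|h(\mu y)e^{\mu^2t^2/2}|\le\exp\Big\{m|\mu y|+\tfrac12\mu^2\big[(\operatorname{Re}y)^2+\operatorname{Re}(t^2)\big]\Big\}.\tag{4.6}$$
Let $N=\{|z|^2<u_1,\ |t|<\delta\}$, a real neighbourhood of $(y_0,0)$. By (4.6), $G_\mu$ and $J_{\mu,\nu}$ are $o(e^{u_1\mu^2/2+\delta\nu})$ as $(\mu,\nu)\to\infty$, uniformly on a complex neighbourhood of each point of $N$. Hence $B_i$ converges pointwise on $N$ to the analytic function
$$B=a+by+\int G_\mu\,d\sigma+\int J_{\mu,\nu}\,d\tau,$$
which may be differentiated under the integral signs. By Fatou's lemma and continuity, $B\le0$ on $A\cap N$ and $B\ge0$ on $D\cap N$. Therefore $B=0$ on $\Gamma\cap N$.

(III) *The contradiction.* By (4.1), the tangent to $\Gamma$ at $(y_0,0)$ is parallel to the $t$-axis. Since $G_\mu$ is even in $t$,
$$0=\partial_tB(y_0,0)=\int h(\mu y_0)\,d\tau.$$
Thus $\tau=0$, and the function
$$F(y)=a+by+\int F_\mu(y)\,d\sigma$$
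vanishes on an interval with right endpoint $y_0$.

Apply (4.5) and (4.6) with $t^2=u(y)-y^2$. They show that $F$ is analytic, and may be differentiated under the integral sign, on $\{y>0:u(y)<u_1\}$. Because $u$ decreases and $u(y_0)=y_0^2$, this set is an open interval containing $[y_0,\infty)$. So $F$ vanishes throughout it, and
$$0=F''(y_*)=\int F_\mu''(y_*)\,d\sigma.$$
Proposition 4.1 forces $\sigma=0$. Then $a=b=0$, contradicting (4.3). Q.E.D.

**Theorem 4.1.** *Let $\mathcal C=\mathcal O_2^+$. For every $n>2$ and $c>0$ there is a test with the same rejection probability as the UIT at every point of $H_0$ and strictly greater power at every point of $H_1$.*

**Proof.** The convex set $\mathcal K$ is disjoint from the open convex set $\{\ell<\eta\}$, which contains zero by Proposition 4.2. By the Hahn–Banach theorem there is a bounded Borel function $\psi$ with
$$\int\psi Bf\,dz<\eta\ \text{ if }\ell(B)<\eta,\qquad\int\psi Bf\,dz\ge\eta\ \text{ if }B\in\mathcal K.$$
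By homogeneity, the first condition gives $\int\psi Bf\,dz\le\ell(B)$ for all $B$. Taking $B$ to be plus or minus an indicator shows that $-1_D\le\psi\le1_A$, after a change on a null set. Hence $\varphi=\varphi_0+\psi(z)$ is a test.

Since $\mathcal K$ is closed under addition of constants, the second condition gives
$$\int\psi f\,dz=0,\qquad\int\psi R_{\mu,\nu}f\,dz\ge\eta(\mu^2+\nu)\quad\text{for }(\mu,\nu)\in\Pi.$$
Proposition 2.1, with $\mathcal E=(0,\infty)$, completes the proof. Q.E.D.

We can now state the corrected form of Theorems 4.3 and 4.4 of Tsai (2017a).

**Theorem 4.2.** *For either cone in (1.1), any $n>p$ and any $c>0$, the UIT is $d$-admissible if and only if $p=1$. The same holds for $\alpha$-admissibility, where $\alpha$ is the size of the UIT.*

**Proof.** For $p\ge2$, Theorems 3.1 and 4.1 exclude both kinds of admissibility.

For $p=1$, the UIT is the one-sided Student test. It rejects when $x>x_0(V)=\sqrt{cV/(1+c)}$, and its null rejection probability is the constant $\alpha$. Let $\varphi$ be a level-$\alpha$ test that is everywhere at least as powerful. Letting $\theta\downarrow0$ gives $E_{0,\Sigma}(\varphi-\varphi_0)=0$ for all $\Sigma$. Since $V$ is complete and sufficient under $H_0$, we have $E_{0,1}(\varphi-\varphi_0\mid V)=0$. Therefore
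$$E_{0,1}\big[(\varphi-\varphi_0)(e^x-e^{x_0(V)})\big]=e^{1/2}E_{1,1}(\varphi-\varphi_0)\ge0.$$
The integrand on the left is nonpositive, and its second factor is almost surely nonzero. Hence $\varphi=\varphi_0$ almost everywhere, which proves both kinds of admissibility. Q.E.D.

For $p\ge2$, the strict improvement also shows that the UIT is not Bayes under 0–1 loss for any proper prior giving positive mass to $H_1$. This confirms Theorem 2.1 of Tsai (2017a) for such priors.

**5. The difficulty with convexity.** The admissibility proofs in Tsai (2017a) use the method of Birnbaum (1955) and Stein (1956). They rest on the claim that the acceptance region is jointly convex in $(\bar X,S)$, and this claim fails. For $p=2$ and $s>0$, let
$$S_\pm=\begin{pmatrix}1&\pm1/2\\\pm1/2&1\end{pmatrix}.$$
Both $U$ and $U^*$ vanish at $(x,S)=(0,S_+)$ and at $(x,S)=((2s,-4s)',S_-)$. At the midpoint $((s,-2s)',I)$ both equal $s^2$, which exceeds $c$ for large $s$. Adding leading zero coordinates to $x$ and an identity block to $S$ extends the example to every $p\ge2$.

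The tests of Sections 3 and 4 serve to decide admissibility. Their gains in power may be very small, and we do not propose them for practical use. The $d$-admissibility of the likelihood ratio test for (1.1) is not addressed here.
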